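# Listening Before Tapping: Strong Secrecy in the Generalized Wiretap Channel with Observation-Dependent Taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized wiretap channel of Nafea and Yener, the wiretapper observes the codeword through a discrete memoryless channel and reads a fraction $\alpha$ of its symbols perfectly. The positions she reads do not depend on her noisy observation. In this paper, she chooses them after seeing that entire observation. All alphabets are finite. When the main channel is less noisy than her noisy channel, the strong secrecy capacity is shown to be a single-letter max–min expression with two auxiliary variables. For an arbitrary pair of channels, inner and outer bounds are derived, and they determine exactly the value of $\alpha$ at which the capacity vanishes. Achievability uses a code layer that must stay hidden only until the wiretapper has chosen her positions. For a binary erasure main channel and a binary symmetric wiretapper channel, two separations are proved in explicit parameter ranges. First, the rate expression without the hidden layer can be zero while the capacity is positive. Second, splitting the same number of taps into two rounds can strictly reduce the capacity.

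## I. Introduction

The secrecy capacity against a wiretapper who listens through a discrete memoryless channel (DMC) was found by Wyner [1] for degraded channels and by Csiszár and Körner [2] in general. Ozarow and Wyner [3] considered instead a wiretapper who reads a subset of the symbols of her choice. Their model was extended to a noisy main channel in [4], and the capacity of the extension was found in [5]. Nafea and Yener [6] gave the wiretapper both abilities: she receives the output $V$ of a DMC and taps a fraction $\alpha$ of the inputs $X$. With $Y$ denoting the output of the main channel, they showed that the capacity is
$$
\mathsf C_0(\alpha)=\max_{p_{UX}}\,[I(U;Y)-I(U;V)-\alpha I(U;X|V)].\tag{1}
$$
This is also the capacity when the tapped positions are drawn at random.

The wiretapper of [6] has two sources of information, but she does not use one to direct the other. An attacker who can scan a storage medium cheaply, and examine some of its cells closely, would scan first. We ask what the secrecy capacity becomes when she *listens before tapping*. She knows the codebook, so she can partly decode her noisy observation before choosing. She also has doubly exponentially many strategies, instead of the exponentially many in [5], [6].

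We determine this capacity when $Y$ is less noisy than $V$, which includes Wyner's degraded setting. For arbitrary channels we determine exactly when it is positive. The code has a layer that carries no message and selects the input statistics at each position. Its rate is high enough that the noisy observation does not resolve it, so the wiretapper cannot use it to aim her taps. Afterwards it may be revealed to her.

We then study an erasure main channel with a binary symmetric $V$. In an explicit parameter range, we find exactly when listening first leaves (1) unchanged, and we show that two rounds of taps always give less than (1). The latter converse constructs an attack from the code under attack.

Among earlier models, the multiple access extension [7] and the arbitrarily varying wiretap channels of [8], [9] also have an adversary who selects her channel. Her selection does not depend on an observation of the codeword. Our outer bound has the max–min shape of the upper bound in [8], and [9] sends a hashing seed last so that the adversary cannot adapt to it. That device is unavailable here, since the wiretapper hears the whole transmission before she acts.

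The myopic adversaries of Sarwate [10] and of Dey, Jaggi and Langberg [11] do act on a noisy view. Their action jams the receiver and gives them no further observation. We take from [11] the idea of blinding an adversary with a codebook whose rate exceeds her mutual information, and apply it to one layer only. Superposition codes with a dummy layer appear in [12] for a different purpose. Our concentration argument follows [5], [6].

Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse. Section VI derives the positivity threshold, and Section VII treats the binary channels. Sections VIII and IX contain a discussion and the conclusion. Three lemmas are proved in the Appendices.

## II. Channel Model and Definitions

Bold letters denote sequences of length $n$, and $\mathbf X_S=(X_i)_{i\in S}$. Logarithms are to base two unless written $\ln$. We write $h$ for the binary entropy function, $\mathbb V$ for total variation distance, $[x]^+=\max\{x,0\}$, and $a*b=a(1-b)+b(1-a)$. An output $Y$ is *less noisy* than an output $V$ if $I(U;Y)\ge I(U;V)$ for every $p_{UX}$. Auxiliary variables are finite and depend on the channel outputs only through $X$.

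The DMCs $p_{Y|X}$ and $p_{V|X}$ have finite alphabets. Only these marginals matter, so we take $Y$ and $V$ conditionally independent given $X$. A stochastic encoder maps a uniform message $M$ of rate $R$ to $\mathbf X$, and the receiver forms $\hat M$ from $\mathbf Y$. The code is public, and there is no shared key.

Let $\mathcal S=\{S\subseteq\{1,\dots,n\}:|S|\le\alpha n\}$, where $0\le\alpha\le1$. A *one-round strategy* is a map $\varphi:\mathcal V^n\to\mathcal S$. The rate $R$ is achievable if some sequence of codes satisfies
$$
\mathbb P(\hat M\ne M)\to0,\qquad \max_\varphi I(M;\mathbf V,\mathbf X_{\varphi(\mathbf V)})\to0 .\tag{2}
$$
The supremum of the achievable rates is $\mathsf C_1(\alpha)$.

A *two-round strategy* chooses $S_1$ from $\mathbf V$ and then $S_2$ from $(\mathbf V,\mathbf X_{S_1})$, with $S_1\cup S_2\in\mathcal S$. Its view is $(\mathbf V,\mathbf X_{S_1\cup S_2})$, and the corresponding capacity is $\mathsf C_2(\alpha)$. Constant maps $\varphi$ give the model of [6], in the equivalent form of [6, Section V]. Hence $\mathsf C_2\le\mathsf C_1\le\mathsf C_0$. Randomized strategies leak no more than the best deterministic one, as is seen by conditioning on their randomness.

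A *tapping rule* is a function $s:\mathcal V\to[0,1]$. It defines a DMC whose output $Z_s$ consists of $V$ together with $X$, with probability $s(V)$, and of $V$ together with an erasure otherwise. Thus
$$
I(U;Z_s|Q)=I(U;V|Q)+\sum_v p(v)s(v)\,I(U;X|Q,V=v).\tag{3}
$$

Finally, for a distribution $p_{TQUX}$ define $c(t,v)=I(U;X|Q,T=t,V=v)$ and
$$
\Gamma_\alpha=\max\big\{\mathbb E[s(T,V)c(T,V)]:\ 0\le s\le1,\ \mathbb E\,s(T,V)\le\alpha\big\},\tag{4}
$$
$$
\Psi_\alpha(p_{TQUX})=I(U;Y|TQ)-I(U;V|TQ)-\Gamma_\alpha .
$$
We write $\Psi_\alpha(p_{QUX})$ when $T$ is constant.

## III. Main Results

**Theorem 1.** *For every pair of DMCs and $0\le\alpha\le1$,*
$$
\sup_{p_{TQUX}}\Big\{\Psi_\alpha(p_{TQUX})-[I(Q;V|T)-I(Q;Y|T)]^+\Big\}\le\mathsf C_1(\alpha)\le\max_{p_{QUX}}\Psi_\alpha(p_{QUX}).\tag{5}
$$
*In particular, if $Y$ is less noisy than $V$, then*
$$
\mathsf C_1(\alpha)=\max_{p_{QUX}}\ \min_{s:\,\mathbb E s(V)\le\alpha}\,[I(U;Y|Q)-I(U;Z_s|Q)].\tag{6}
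$$
*In both maxima it suffices to take $|\mathcal Q|,|\mathcal U|\le|\mathcal X|+|\mathcal V|$.*

**Proof:** Sections IV and V establish (5) and the cardinality bounds. If $Y$ is less noisy than $V$ and $T$ is constant, the penalty in the lower bound is zero. Then (3) gives (6). ∎

**Remark 1.** The hypothesis for (6) compares $Y$ with $V$ only. The tapped output $Z_s$ need not be comparable with $Y$. The variable $Q$ is not an ordinary time-sharing variable, because the rule $s$ cannot depend on it.

**Corollary 1.** *If $V$ is the output of an erasure channel with erasure probability $\zeta$, then for every main channel*
$$
\mathsf C_1(\alpha)=\max_{p_{UX}}\,[I(U;Y)-\min\{1,1-\zeta+\alpha\}I(U;X)].
$$

**Proof:** Here $\Psi_\alpha(p_{QUX})=I(U;Y|Q)-\min\{1,1-\zeta+\alpha\}I(U;X|Q)$. A constant $Q$ maximizes this, so the bounds in (5) meet. ∎

For a noiseless binary main channel, listening first therefore lowers the capacity from $\zeta(1-\alpha)$ to $[\zeta-\alpha]^+$. On other channels it gains the wiretapper nothing.

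**Corollary 2.** *Suppose a finite group acts on $\mathcal X,\mathcal Y,\mathcal V$, leaves both channels invariant, and is transitive on $\mathcal V$. Then the upper bound in (5) equals $\mathsf C_0(\alpha)$. If also $Y$ is less noisy than $V$, then $\mathsf C_1(\alpha)=\mathsf C_0(\alpha)$.*

**Proof:** The rule $s\equiv\alpha$ shows that $\Psi_\alpha\le\mathsf C_0(\alpha)$. Let $(U,X')$ attain (1), let $Q$ be an independent uniform group element, and put $X=QX'$. By transitivity, $I(U;X|Q,V=v)$ does not depend on $v$. Hence $\Gamma_\alpha=\alpha I(U;X|QV)$ and $\Psi_\alpha=\mathsf C_0(\alpha)$. ∎

The next result needs no ordering of the channels. Let $\mathcal D$ be the set of rules $s$ for which $Z_s$ is less noisy than $Y$. It contains $s\equiv1$, and it is convex and compact by (3).

**Theorem 2.** *For every pair of DMCs, $\mathsf C_1(\alpha)>0$ if and only if*
$$
\alpha<\alpha^*:=\min_{s\in\mathcal D}\ \max_{x}\ \sum_v p(v|x)s(v).
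$$

**Proof:** See Section VI. ∎

In the last two theorems, the main channel is a binary erasure channel with erasure probability $e\in(0,1)$. The channel to $V$ is binary symmetric with crossover probability $\delta\in(0,\frac12)$, and $\rho=1-2\delta$. For this pair, $Y$ is less noisy than $V$ exactly when $e\le4\delta(1-\delta)$ [14, Chapter 5].

**Theorem 3.** *For this pair of channels:*

*(i) $\mathsf C_1(\alpha)>0$ if and only if $\alpha<1-e$. If $e\le4\delta(1-\delta)$, then $\mathsf C_1(\alpha)=\mathsf C_0(\alpha)$ for all $\alpha$.*

*(ii) If $0<1-e-\alpha\le e(1-e)\rho^2/4$, then $\Psi_\alpha(p_{QUX})\le0$ whenever $Q$ is constant.*

**Theorem 4.** *For the same pair, suppose that $0<\alpha<1$ and*
$$
4\delta(1-\delta)<\frac e{1-\alpha}<h(\delta).\tag{7}
$$
*Then $(1-\alpha)[h(\pi)+h(\delta)-h(\pi*\delta)]-e\,h(\pi)$ has a unique maximizer $\pi^*$ on $[0,\frac12]$, and its maximum is $\mathsf C_0(\alpha)$. Moreover:*

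*(i) $\mathsf C_1(\alpha)=\mathsf C_0(\alpha)$ if and only if*
$$
(1-e)(1-h(\pi^*))\ge1-h(\pi^**\delta).\tag{8}
$$

*(ii) $\mathsf C_2(\alpha)<\mathsf C_0(\alpha)$.*

**Proof:** Theorems 3 and 4 are proved in Section VII. ∎

**Remark 2.** Theorem 3 shows that $Q$ cannot be removed from (6). If (7) holds and $e\le4\delta(1-\delta)$, the two theorems give
$$
\mathsf C_2(\alpha)<\mathsf C_1(\alpha)=\mathsf C_0(\alpha).
$$
An example is $(\delta,e,\alpha)=(0.1,0.2,0.5)$, where $V$ is stochastically degraded with respect to $Y$.

## IV. Achievability

Fix $p_{TQUX}$ and a sequence $\mathbf t$ over the support of $p_T$ whose type tends to $p_T$. Let $\mathbb P_0$ be the law under which the tuples $(Q_i,U_i,X_i,Y_i,V_i)$ are independent, with distributions $p(\cdot|t_i)$. In this section, $p$ applied to sequences refers to $\mathbb P_0$. For $\epsilon>0$ set
$$
R_J=I(Q;V|T)+2\epsilon,\qquad R_L=I(U;V|TQ)+\Gamma_\alpha+2\epsilon,
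$$
and define the events
$$
\mathcal A=\Big\{\frac{p(\mathbf V|\mathbf Q)}{p(\mathbf V)}\le2^{n(R_J-\epsilon)}\Big\},\qquad
\mathcal B_S=\Big\{\frac{p(\mathbf V,\mathbf X_S|\mathbf Q,\mathbf U)}{p(\mathbf V,\mathbf X_S|\mathbf Q)}\le2^{n(R_L-\epsilon)}\Big\}.
$$

The proof has three steps.

1. Under $\mathbb P_0$, these events are likely for every strategy.
2. A random codebook reproduces their conditional probabilities for every pair $(\mathbf v,S)$. There are only exponentially many such pairs.
3. Summing over $\mathbf v$ with $S=\varphi(\mathbf v)$ gives secrecy, with no union bound over $\varphi$.

### A. Useful Lemmas

**Lemma 1.** *Let $G_1,\dots,G_N$ be i.i.d. in $[0,b]$ with mean $\mu\le1$. For $\xi>0$,*
$$
\mathbb P\Big(\frac1N\sum_iG_i<\mu-\xi\Big)\le\exp\Big(-\frac{N\xi^2}{2b}\Big).
$$

**Proof:** See Appendix A. ∎

**Lemma 2.** *There is $\beta>0$ such that, for all large $n$ and every one-round strategy $\varphi$,*
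$$
\mathbb P_0(\mathcal A\cap\mathcal B_{\varphi(\mathbf V)})\ge1-2^{-\beta n}.
$$

**Proof:** See Appendix B. ∎

### B. Proof

*Code.* Let $N_J=\lceil2^{nR_J}\rceil$ and $N_L=\lceil2^{nR_L}\rceil$. Draw $N_J$ independent words $\mathbf q_j$ from $p(\mathbf q)$. For each $j$ and each message $m$, draw $N_L$ independent words $\mathbf u_{jml}$ from $p(\mathbf u|\mathbf q_j)$. To send $m$, the encoder picks $J$ and $L$ uniformly and draws $\mathbf X$ from $p(\mathbf x|\mathbf q_J,\mathbf u_{JmL})$.

*Reliability.* The receiver decodes $(J,M,L)$ by joint typicality. By the usual analysis of superposition coding [14, Chapter 5], the error probability averaged over codebooks vanishes if
$$
R+R_L<I(U;Y|TQ),\qquad R+R_L+R_J<I(QU;Y|T).\tag{9}
$$
As $\epsilon\to0$, these conditions admit every $R$ below the expression in braces in (5).

*Two properties of the codebook.* Put $\xi=2^{-n\epsilon/4}$. For all $(\mathbf v,S)$ with $p(\mathbf v)>0$ we require
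$$
\frac1{N_J}\sum_j\frac{p(\mathbf v|\mathbf q_j)}{p(\mathbf v)}\,\mathbb 1_{\mathcal A}(\mathbf q_j,\mathbf v)\,\mathbb P_0(\mathcal B_S|\mathbf q_j,\mathbf v)\ \ge\ \mathbb P_0(\mathcal A\cap\mathcal B_S|\mathbf v)-\xi.\tag{10}
$$
For all $(j,m,\mathbf v,S,\mathbf x_S)$ with $p(\mathbf v,\mathbf x_S|\mathbf q_j)>0$ we require
$$
\frac1{N_L}\sum_l\frac{p(\mathbf v,\mathbf x_S|\mathbf q_j,\mathbf u_{jml})}{p(\mathbf v,\mathbf x_S|\mathbf q_j)}\,\mathbb 1_{\mathcal B_S}(\mathbf q_j,\mathbf u_{jml},\mathbf v,\mathbf x_S)\ \ge\ \mathbb P_0(\mathcal B_S|\mathbf q_j,\mathbf v,\mathbf x_S)-\xi.\tag{11}
$$

The summands in (10) are i.i.d. and at most $2^{n(R_J-\epsilon)}$. Given $\mathbf q_j$, those in (11) are i.i.d. and at most $2^{n(R_L-\epsilon)}$. By Bayes' rule, their means are the probabilities on the right. By Lemma 1, each requirement fails with probability at most $\exp(-2^{n\epsilon/2}/2)$. There are $2^{O(n)}$ requirements. Hence there is a sequence of codebooks that satisfies all of them and has vanishing error probability. Fix such a sequence.

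*Secrecy.* Fix any $\varphi$, write $S=\varphi(\mathbf v)$, and reveal $J$ to the wiretapper after she has tapped. Given $M=m$, her view has the distribution
$$
P_m(j,\mathbf v,\mathbf x_S)=\frac1{N_JN_L}\sum_lp(\mathbf v,\mathbf x_S|\mathbf q_j,\mathbf u_{jml}).
$$
Compare it with the distribution $\tilde P(j,\mathbf v,\mathbf x_S)=p(\mathbf v,\mathbf x_S|\mathbf q_j)/N_J$, which does not depend on $m$. We have
$$
\begin{aligned}
\mathbb V(\tilde P,P_m)&=\sum_{j,\mathbf v,\mathbf x_S}[\tilde P-P_m]^+\\
&\le\sum_{j,\mathbf v,\mathbf x_S}\tilde P(j,\mathbf v,\mathbf x_S)\,\big[1+\xi-\mathbb P_0(\mathcal B_S|\mathbf q_j,\mathbf v,\mathbf x_S)\big]\\
&=1+\xi-\sum_{\mathbf v}\frac1{N_J}\sum_jp(\mathbf v|\mathbf q_j)\,\mathbb P_0(\mathcal B_{\varphi(\mathbf v)}|\mathbf q_j,\mathbf v)\\
&\le1+2\xi-\mathbb P_0(\mathcal A\cap\mathcal B_{\varphi(\mathbf V)})\\
&\le2\xi+2^{-\beta n}=:\nu_n .
\end{aligned}
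$$
The three inequalities use (11), (10) and Lemma 2, in that order.

The average of the $P_m$ is also within $\nu_n$ of $\tilde P$, and the view takes $2^{O(n)}$ values. Uniform continuity of entropy therefore gives
$$
I(M;J,\mathbf V,\mathbf X_{\varphi(\mathbf V)})\le O(n\nu_n)+2h(\nu_n)\to0,
$$
uniformly in $\varphi$. This proves the lower bound in (5).

## V. Converse

Write $D(p,s)=I(U;Y|Q)-I(U;Z_s|Q)$ for $p=p_{QUX}$.

**Lemma 3.** *Fix $p_X$. With $p$ ranging over the distributions having this marginal, and $s$ over the rules with $\mathbb E s(V)\le\alpha$,*
$$
\min_s\max_pD(p,s)=\max_p\min_sD(p,s).
$$
*All extrema are attained, and it suffices to take $|\mathcal Q|,|\mathcal U|\le|\mathcal X|+|\mathcal V|$.*

**Proof:** See Appendix C. ∎

**Lemma 4.** *Consider a randomized strategy with one or two rounds that ignores the budget and makes $N$ taps. Let $O$ be its view, including its randomness. Let $O'$ be the view when it is stopped after $\lfloor\alpha n\rfloor$ taps, ordered by round and then by position. For any law of $(M,\mathbf X)$,*
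$$
I(M;O)\le I(M;O')+\log(n+1)+(1+\mathbb E[N-\alpha n]^+)\log|\mathcal X|.
$$

**Proof:** The view $O$ is a function of $O'$ and the string of remaining tapped symbols. The last two terms bound the entropy of that string. ∎

We also use the identity of [2]. For any $M,\mathbf Y,\mathbf Z$, with $Q_i=(Z^{i-1},Y_{i+1}^n)$,
$$
I(M;\mathbf Y)-I(M;\mathbf Z)=\sum_{i=1}^n[I(M;Y_i|Q_i)-I(M;Z_i|Q_i)].\tag{12}
$$
It follows by telescoping $I(M;Z^i,Y_{i+1}^n)$.

The rules that the wiretapper can afford depend on the type $K$ of $\mathbf X$, which the encoder may randomize. We therefore condition on $K$.

Let $R$ be achievable, and fix an integer $\ell\ge1$. Let $\mathcal G$ be the finite set of rules with values in $\{0,1/\ell,\dots,1\}$. For $s\in\mathcal G$, let $O'_s$ be the stopped view of the strategy that applies $s$ independently at each position. Since $H(K)=O(\log n)$, Fano's inequality and (2) give
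$$
I(M;\mathbf Y|K)-\sum_{s\in\mathcal G}I(M;O'_s|K)\ge nR-o(n).
$$
The same inequality holds conditionally on some value $K=\tau$. We work under that conditional law. The channels remain memoryless, because $K$ is a function of $\mathbf X$.

Let $s^*$ attain the minimum on the left side of Lemma 3 for $p_X=\tau$, and round it down to $s\in\mathcal G$. Given $\mathbf X$, the number $N$ of taps made by $s$ is a sum of independent indicators, with mean at most $\alpha n$. Thus $\mathbb E[N-\alpha n]^+\le\sqrt n$, and Lemma 4 gives
$$
nR-o(n)\le I(M;\mathbf Y)-I(M;\mathbf Z_s).
$$

Let $W$ be an independent uniform index, and let $p$ be the law of $Q=(W,Q_W)$, $U=M$, $X=X_W$. Its input marginal is $\tau$. By (12), (3) and Lemma 3,
$$
R-o(1)\le D(p,s)\le D(p,s^*)+\frac{\log|\mathcal X|}\ell\le\max_{p_{QUX}}\Psi_\alpha(p_{QUX})+\frac{\log|\mathcal X|}\ell .
$$
Letting $n\to\infty$ and then $\ell\to\infty$ completes the proof of Theorem 1.

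## VI. The Positivity Threshold

If $\alpha\ge\alpha^*$, the rule attaining $\alpha^*$ is affordable under every input distribution. It belongs to $\mathcal D$, so the upper bound in (5) is zero.

Now let $\alpha<\alpha'<\alpha^*$. By the minimax theorem, some input distribution has $\mathbb Es(V)\ge\alpha^*$ for all $s\in\mathcal D$. A small perturbation gives a distribution $p_X$ of full support with $\mathbb Es(V)>\alpha'$ for all $s\in\mathcal D$.

Take any rule with $\mathbb Es(V)\le\alpha'$ under $p_X$. It is not in $\mathcal D$, so some $p'_{UX}$ has $I(U;Y)>I(U;Z_s)$. Since $p_X$ has full support, it is a mixture that gives $p'_X$ positive weight. Let $Q$ indicate the component, with $U$ constant on the other component. This gives $D(p,s)>0$ with input marginal $p_X$. By Lemma 3, a single $p_{QUX}$ with this marginal has $\psi:=\Psi_{\alpha'}(p_{QUX})>0$.

It remains to cancel the penalty in (5). First dilute this distribution: use it with probability $\eta$, and otherwise set $Q$ and $U$ to a new symbol and draw $X\sim p_X$. The law of $V$ is unchanged. The diluted distribution therefore has $\Psi_{\alpha'}=\eta\psi$ and $I(Q;V)\le\eta\log|\mathcal X|$.

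Since $\alpha^*>0$, the zero rule is not in $\mathcal D$. Hence some $p_{Q'X}$ has $\Delta:=I(Q';Y)-I(Q';V)>0$. Choose $\theta\in(0,1)$ with $\alpha\le(1-\theta)\alpha'$, and define $T$ as follows.

- With probability $1-\theta$, set $T=1$ and use the diluted distribution.
- With probability $\theta$, set $T=2$, draw $(Q,X)\sim p_{Q'X}$, and let $U$ be constant.

Every $s$ allowed in (4) has $\mathbb E[s(1,V)|T=1]\le\alpha'$, and $c(2,v)=0$. Therefore $\Psi_\alpha(p_{TQUX})\ge(1-\theta)\eta\psi>0$. The penalty is zero once $\eta\log|\mathcal X|\le\theta\Delta$. This proves Theorem 2.

## VII. Erasure Main Channel and Binary Symmetric Wiretapper Channel

### A. Proof of Theorem 3

The rule $s\equiv1-e$ lets the wiretapper simulate $Y$, so $\alpha^*\le1-e$. Conversely, let $s\in\mathcal D$. By symmetry and convexity, the constant rule $\bar s=(s(0)+s(1))/2$ is in $\mathcal D$. For $X\sim\mathrm{Bern}(\pi)$ with $\pi\to0$, this gives $\bar s\,h(\pi)+O(\pi)\ge(1-e)h(\pi)$. Hence
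$$
\max_x\sum_vp(v|x)s(v)\ge\bar s\ge1-e .
$$
Part (i) now follows from Theorem 2 and Corollary 2.

For (ii), put $\eta=1-e-\alpha$. A constant input gives $\Psi_\alpha=0$, so by symmetry we may assume $\pi=\mathbb P(X=1)\in(0,\frac12]$. Consider the rule
$$
s(v)=\alpha+\frac{\eta\,(v-\mathbb EV)}{\rho(1-\pi)} .
$$
It has $\mathbb Es(V)=\alpha$ and $|s-\alpha|\le2\eta/\rho\le e(1-e)/2$, so $0\le s\le1-e/2$. It taps the input $x$ with probability $a_x=\alpha+\eta(x-\pi)/(1-\pi)$. Thus $a_1=1-e$ and $a_0\ge1-e-2\eta$.

Let $\Lambda(a,b)=a\ln(a/b)-a+b$, which lies in $[0,(a-b)^2/b]$. Let primes refer to another input law $\mathrm{Bern}(\pi')$. The relative entropies, in nats, are
$$
\begin{aligned}
\mathbb D(p'_{Z_s}\|p_{Z_s})&=\sum_xa_x\Lambda(p'(x),p(x))+\sum_v(1-s(v))\Lambda(p'(v),p(v)),\\
\mathbb D(p'_Y\|p_Y)&=(1-e)\sum_x\Lambda(p'(x),p(x)).
\end{aligned}
$$
By Pinsker's inequality, the first minus the second is at least
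$$
-2\eta\,\Lambda(1-\pi',1-\pi)+\frac e2\,\mathbb D(p'_V\|p_V)\ \ge\ (e\rho^2-4\eta)(\pi'-\pi)^2\ \ge\ 0 .
$$
Taking $\pi'=\mathbb P(X=1|U=u)$ and averaging over $u$ gives $I(U;Z_s)\ge I(U;Y)$. This proves (ii).

### B. The Optimal Inputs

Assume (7) from now on. Describe an input law by its bias $\mu=\mathbb E(-1)^X$, and write $Z_a$ for the output of the constant rule $a$. Define
$$
g(\mu)=H(X|V),\qquad f_a(\mu)=I(X;Y)-I(X;Z_a)=(1-a)g(\mu)-eH(X).
$$

The function $u\mapsto h(\delta*h^{-1}(u))$ is convex on $[0,1]$ by Mrs. Gerber's lemma [15]. It is analytic on $(0,1)$ and has slopes $0$ and $\rho^2$ at the endpoints, so it is strictly convex. As a function of $u=H(X)$, therefore, $g$ is strictly concave. Its endpoint values are $0$ and $h(\delta)$, and its endpoint slopes are $1$ and $4\delta(1-\delta)$.

By (7), $f_\alpha$ then has exactly two maximizers $\pm\mu^*$, where $\mu^*=1-2\pi^*\in(0,1)$. Put $f^*=f_\alpha(\mu^*)$. Nonuniform optimal inputs for the untapped pair of channels were studied in [13].

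Concavity also gives $g\ge h(\delta)H(X)$. Hence a rule with $(1-\max_vs(v))h(\delta)\ge e$ satisfies, for every input law,
$$
I(X;Y)-I(X;Z_s)=\sum_vp(v)(1-s(v))H(X|V=v)-eH(X)\ge0.\tag{13}
$$
Applying this conditionally on $U$, we obtain for such a rule
$$
I(U;Y)-I(U;Z_s)\le I(X;Y)-I(X;Z_s).\tag{14}
$$
In particular, $\mathsf C_0(\alpha)=f^*$.

### C. A Constraint on Optimal Codes

**Lemma 5.** *Assume (7). If $\mathsf C_1(\alpha)=f^*$, then $f_0(0)\ge f_0(\mu^*)$. If $\mathsf C_2(\alpha)=f^*$, then $f_a(0)\ge f_a(\mu^*)$ for every $a\in[0,\alpha)$.*

**Proof:** In the first case set $a=0$, and in the second fix $a\in[0,\alpha)$. Take a sequence of reliable codes with rates tending to $f^*$ that are secure against the strategies in question. Define
$$
\Phi_n(t)=\tfrac1n[I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z_t)],\qquad 0\le t\le1 .
$$
We show that $\liminf\Phi_n(a)\ge f_a(\mu^*)$ and $\limsup\Phi_n(a)\le f_a(0)$.

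*Step 1: the lower bound.* By (12) with $\mathbf X$ in place of $M$,
$$
n\Phi_n(t)=\sum_i[I(X_i;Y_i|Q_i)-I(X_i;Z_{t,i}|Q_i)]\le n\max_\mu f_t(\mu).
$$
Fano's inequality and Lemma 4 give $I(M;\mathbf Y)-I(M;\mathbf Z_\alpha)\ge nf^*-o(n)$. Then (12), (14) and the equality above give $\Phi_n(\alpha)\ge f^*-o(1)$.

The function $\Phi_n$ is convex. Indeed, $I(\mathbf X;\mathbf Z_t)=I(\mathbf X;\mathbf V)+\mathbb E_SH(\mathbf X_S|\mathbf V)$, where $S$ contains each position independently with probability $t$. The second derivative of this expression is
$$
-\sum_{i\ne j}\mathbb E_S\,I(X_i;X_j|\mathbf V,\mathbf X_{S\setminus\{i,j\}})\le0 .
$$

For small $\epsilon>0$, let $\mu_\epsilon\ge0$ maximize $f_{\alpha+\epsilon}$. Then $\Phi_n(\alpha+\epsilon)\le f^*-\epsilon g(\mu_\epsilon)$. By convexity,
$$
\Phi_n(a)\ge\Phi_n(\alpha)+\frac{\alpha-a}\epsilon[\Phi_n(\alpha)-\Phi_n(\alpha+\epsilon)]\ge f^*+(\alpha-a)g(\mu_\epsilon)-o(1).
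$$
Since $\mu_\epsilon\to\mu^*$ as $\epsilon\to0$, we obtain $\liminf\Phi_n(a)\ge f_a(\mu^*)$.

*Step 2: the input must be unpredictable.* Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1]$. Generate $\mathbf Z_a$ by a first round that taps the positions with $\omega_i\le a$. Put
$$
b_i=\mathbb E[(-1)^{X_i}|Z_a^{i-1}].
$$
We claim that $\frac1n\sum_i\mathbb Eb_i^2\to0$.

Take $\epsilon>0$ with $2\epsilon\le\alpha-a$ and $(1-\alpha-2\epsilon)h(\delta)\ge e$. In a second round, tap the positions with $a<\omega_i\le s_i(V_i)$, where
$$
s_i(v)=\alpha-\epsilon b_i\big((-1)^v-\rho b_i\big)\in[\alpha-2\epsilon,\alpha+2\epsilon].
$$
This moves taps toward positions where $V_i$ contradicts the prediction $b_i$. When $a=0$ the first round is empty, so this is a one-round strategy.

The number $N$ of taps satisfies
$$
N-\alpha n=\sum_i\big[\mathbb 1\{\omega_i\le s_i(V_i)\}-s_i(V_i)\big]+\sum_i[s_i(V_i)-\alpha].
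$$
The first sum is a martingale for the filtration $(\mathbf X,\mathbf V,\omega^i)$. The second is a martingale for the filtration $Z_a^i$, since $\mathbb E[(-1)^{V_i}|Z_a^{i-1}]=\rho b_i$. The increments are bounded, so $\mathbb E|N-\alpha n|=O(\sqrt n)$.

Let $Z_i$ record $V_i$ and, if position $i$ is tapped, the round and $X_i$. By Lemma 4, $I(M;\mathbf Z)=o(n)$. Apply (12), and let $\mu_i=\mathbb E[(-1)^{X_i}|Q_i]$. The variable $Q_i$ determines $b_i$, and so
$$
\mathbb E[b_i\mu_i]=\mathbb E[b_i(-1)^{X_i}]=\mathbb Eb_i^2.\tag{15}
$$
Given $(Q_i,V_i)$, the round label depends only on $\omega_i$. Thus, given $Q_i$, the output $Z_i$ carries the same information as the output of the rule $s_i$. By (13) and (14), the $i$th term of (12) is at most
$$
\mathbb E\big[f_\alpha(\mu_i)+\epsilon b_i\,d(\mu_i)-\epsilon\rho b_i^2\,g(\mu_i)\big],\qquad d(\mu):=\sum_v(-1)^vp(v)H(X|V=v).\tag{16}
$$

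The function $d$ is odd and $g$ is even. Hence the continuous function
$$
r(\mu)=|d(\mu)-\mu\,d(\mu^*)/\mu^*|+|g(\mu)-g(\mu^*)|
$$
vanishes at both maximizers of $f_\alpha$. By compactness,
$$
\chi(\epsilon):=\max_\mu\big[r(\mu)-(f^*-f_\alpha(\mu))/\epsilon\big]\to0\quad\text{as }\epsilon\to0 .
$$
Using $|b_i|\le1$ and (15), we bound the expectation in (16) by
$$
f^*+\epsilon\chi(\epsilon)-\epsilon\kappa\,\mathbb Eb_i^2,\qquad\kappa:=\rho g(\mu^*)-d(\mu^*)/\mu^* .
$$
At bias $\mu^*$ we have $p_V(0)-p_V(1)=\rho\mu^*$. Expanding $\kappa$ gives
$$
\mu^*\kappa=2p_V(0)p_V(1)\,[H(X|V=1)-H(X|V=0)].
$$
This is positive, because $V=0$ agrees with the prior and so yields posterior log-odds of larger magnitude.

The left side of (12) is at least $nf^*-o(n)$. Summing over $i$, we find $\limsup\frac1n\sum_i\mathbb Eb_i^2\le\chi(\epsilon)/\kappa$. The $b_i$ do not depend on $\epsilon$, so the claim follows.

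*Step 3: the upper bound.* Let $\iota(\mu)$ be the value of $I(X;Z_a)$ at bias $\mu$. By the chain rule, continuity and Step 2,
$$
\tfrac1nI(\mathbf X;\mathbf Z_a)=\tfrac1n\sum_i\mathbb E\,\iota(b_i)\to\iota(0).
$$
Also $I(\mathbf X;\mathbf Y)\le n(1-e)$. Hence $\limsup\Phi_n(a)\le1-e-\iota(0)=f_a(0)$. ∎

### D. Proof of Theorem 4

Let $Q$ be a uniform bit, let $X$ be $Q$ plus independent $\mathrm{Bern}(\pi^*)$ noise modulo two, and let $U=X$. As in Corollary 2, $\Psi_\alpha=f^*$. Moreover,
$$
I(Q;Y)-I(Q;V)=(1-e)(1-h(\pi^*))-1+h(\pi^**\delta)=f_0(0)-f_0(\mu^*).
$$
If (8) holds, the lower bound in (5) gives $\mathsf C_1(\alpha)=f^*$. Conversely, $\mathsf C_1(\alpha)=f^*$ implies (8) by Lemma 5. This proves (i).

If $\mathsf C_2(\alpha)=f^*$, letting $a\uparrow\alpha$ in Lemma 5 gives $f_\alpha(0)\ge f^*$. This is impossible, since the only maximizers of $f_\alpha$ are $\pm\mu^*\ne0$. This proves (ii).

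## VIII. Discussion

The binary example shows what the hidden layer does. Under (7), the best input against random taps is biased. A wiretapper who knows the direction of the bias gains by tapping where her observation contradicts it. The layer $Q$ changes that direction from one position to the next. Concealing it takes a rate of $I(Q;V)$, and the receiver can absorb a rate of $I(Q;Y)$ at no cost to the message. Theorem 4(i) shows that, under (7), the comparison of these two rates decides whether any code attains (1).

The less noisy hypothesis cannot simply be dropped from (6). Suppose $4\delta(1-\delta)<e<h(\delta)$. Then (7) holds for small $\alpha>0$. As $\alpha\to0$, the bias $\mu^*$ tends to a maximizer of $f_0$, and $0$ is not such a maximizer. So (8) fails for small $\alpha$. By Corollary 2 and Theorem 4(i), $\mathsf C_1(\alpha)$ is then strictly below the upper bound in (5).

## IX. Conclusion

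We have studied the generalized wiretap channel when the tapped positions may depend on the wiretapper's entire noisy observation. We found its strong secrecy capacity when the main channel is less noisy than her noisy channel, and its positivity threshold for every pair of DMCs. We also showed that two rounds of taps can be strictly more harmful than one, even for a degraded pair.

We have not determined $\mathsf C_1$ for arbitrary pairs of channels, nor the value of $\mathsf C_2$ in the range of Theorem 4. It would also be of interest to know whether each further round can lower the capacity again.

## Appendix A: Proof of Lemma 1

For $x\ge0$ we have $\exp(-x)\le1-x+x^2/2$. Also $\mathbb EG_i^2\le b\mu\le b$. Hence $\mathbb E\exp(-\theta G_i)\le\exp(-\theta\mu+\theta^2b/2)$ for $\theta>0$. By Markov's inequality, the probability in question is at most $\exp(N(-\theta\xi+\theta^2b/2))$. Take $\theta=\xi/b$.

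## Appendix B: Proof of Lemma 2

Every summand below is bounded on the support of $\mathbb P_0$, by a constant that does not depend on $n$ or $\varphi$. Hoeffding's inequality [16] shows at once that $\mathbb P_0(\mathcal A^c)$ is exponentially small.

The logarithm of the ratio defining $\mathcal B_S$ is
$$
\sum_{i=1}^n\log\frac{p(V_i|t_i,Q_i,U_i)}{p(V_i|t_i,Q_i)}+\sum_{i\in S}\log\frac{p(X_i|t_i,Q_i,U_i,V_i)}{p(X_i|t_i,Q_i,V_i)}.
$$
The first sum exceeds $n(I(U;V|TQ)+\epsilon/3)$ with exponentially small probability.

Given $\mathbf V$, the set $S=\varphi(\mathbf V)$ is fixed, and the terms of the second sum are independent with means $c(t_i,V_i)$. So that sum exceeds $\sum_{i\in S}c(t_i,V_i)+n\epsilon/3$ with exponentially small probability, uniformly in $\mathbf V$ and $S$.

Linear programming duality applied to (4) gives $\lambda\ge0$ with $\Gamma_\alpha=\lambda\alpha+\mathbb E[c(T,V)-\lambda]^+$. For every $S\in\mathcal S$,
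$$
\sum_{i\in S}c(t_i,V_i)\le\lambda\alpha n+\sum_{i=1}^n[c(t_i,V_i)-\lambda]^+.
$$
The right side does not depend on $S$, and it exceeds $n(\Gamma_\alpha+\epsilon/3)$ with exponentially small probability. Outside these three exceptional events, $\mathcal B_{\varphi(\mathbf V)}$ holds.

## Appendix C: Proof of Lemma 3

By (3), $D(p,s)=w_*-\sum_vs(v)w_v$, where
$$
w_*=I(U;Y|Q)-I(U;V|Q),\qquad w_v=p(v)I(U;X|Q,V=v).
$$
For an input law, let $F$ be the vector with components $H(Y)-H(V)$ and $p(v)H(X|V=v)$, $v\in\mathcal V$. It is continuous in that law, and
$$
w=\mathbb EF(p_{X|Q})-\mathbb EF(p_{X|QU}).
$$

For each $q$, the support lemma [14, Appendix C] preserves $p_{X|Q=q}$ and the $|\mathcal V|+1$ components of $\mathbb E[F(p_{X|QU})|Q=q]$ with at most $|\mathcal X|+|\mathcal V|$ values of $U$. A second application preserves $p_X$ and $w$ with at most as many values of $Q$. The set of vectors $w$ attainable with marginal $p_X$ is therefore compact.

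This set is also convex, because two distributions can be mixed by an independent coin that is appended to $Q$. The set of allowed rules is convex and compact, and $D$ is affine in each of $w$ and $s$. The minimax theorem gives the result.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[4] M. Nafea and A. Yener, "Wiretap channel II with a noisy main channel," in *Proc. IEEE ISIT*, 2015.

[5] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," arXiv:1509.03619.

[6] M. Nafea and A. Yener, "A new wiretap channel model and its strong secrecy capacity," arXiv:1701.07007.

[7] M. Nafea and A. Yener, "Generalizing multiple access wiretap and wiretap II channel models: Achievable rates and cost of strong secrecy," arXiv:1802.02131.

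[8] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," arXiv:1601.03660.

[9] E. Hänggi, I. Méndez Veiga, and L. Wang, "Security for adversarial wiretap channels," arXiv:2404.01760.

[10] A. D. Sarwate, "Coding against myopic adversaries," in *Proc. IEEE ITW*, 2010.

[11] B. K. Dey, S. Jaggi, and M. Langberg, "Sufficiently myopic adversaries are blind," arXiv:1610.01287.

[12] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743.

[13] O. Ozel and S. Ulukus, "Wiretap channels: Implications of the more capable condition and cyclic shift symmetry," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

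[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
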